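# ON THE PRICE OF POLYNOMIAL ORDER IN KERNEL JUMP DETECTION: A FOURTH-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A jump in a regression curve can be detected by comparing two one-sided local polynomial fits of order $p$. Raising $p$ inflates the variance constant $V_p$, but it also changes the bias, so a wider window may compensate. How much is lost after the bandwidth has been retuned? Consider any bounded kernel that has finite moments and is positive and Dini continuous at the origin. We prove that the worst-case bias constant over a Hölder class of smoothness $\beta$ has exact order $V_p^{1/4-\beta/2}$, uniformly in $p\ge\beta-1$. We apply this to the test for a jump at a given point, with equally spaced design, Gaussian errors and mild further regularity of the kernel. In large samples the best bandwidth scales as $V_p^{1/2}$, and the smallest reliably detectable jump scales as $V_p^{1/4}$. Neither exponent depends on the kernel or on $\beta$. The loss has order $p^{1/2}$ for such kernels with bounded support, $p^{3/8}$ for the Gaussian kernel, and $p^{1/4}$ for the exponential kernel.

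## KEYWORDS

Bandwidth; Christoffel function; Discontinuities; Equivalent kernel; Lebesgue constant; Order selection; Worst-case bias.

2020 Mathematics Subject Classification: 62G08, 42C05

## 1 INTRODUCTION

Many jump detectors compare an estimate of the regression function from the right with an estimate from the left. Local constant estimates were used by Müller (1992), and local polynomial fits by Loader (1996) and Qiu and Yandell (1998). Zhang, Su and Qiu (2009) treated all orders $p$ together and asked whether detection keeps improving as $p$ grows. They pointed to the rapid growth of the variance at a common bandwidth, and their simulations never favored an order above three.

A common bandwidth is unfair to high orders, which can afford wider windows. For a fixed order the fair comparison is well understood (Fan and Gijbels 1996, Cheng *et al.* 1997). Armstrong and Kolesár (2020) express it through a variance constant and a worst-case bias constant, and evaluate these for low orders and selected kernels. Gelman and Imbens (2019) argue against high orders in discontinuity designs. Imai and Okamoto (2023) find, for density estimation with $p\le3$, that kernels with unbounded support lose less. None of these works determines how the loss grows with $p$.

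The question also belongs to the theory of orthogonal polynomials, since a one-sided fit is an orthogonal expansion evaluated at an endpoint. For Legendre series the endpoint Lebesgue constant has order $p^{1/2}$, by a theorem of Gronwall (see Szegő 1975, Chapter 9, and Castillo and Hang 2026 for recent work on Jacobi weights). Such estimates rest on pointwise information about the polynomials, which is available for globally regular weights (e.g., Nevai 1979, Levin and Lubinsky 2005). Under local assumptions, the strongest result we know is the scaling limit of Eichinger *et al.* (2024). It describes the equivalent kernel at distances of order $1/V_p$ from the endpoint. The worst-case bias, however, is produced at distances of order one.

In this paper we control the equivalent kernel on all scales between these two. We assume only that the kernel is bounded, has finite moments, and is positive and Dini continuous at the origin. We show that (i) the Lebesgue constant has order $V_p^{1/4}$, and (ii) the bias constant for smoothness $\beta\le p+1$ has order $V_p^{1/4-\beta/2}$. For the Gaussian testing problem of Section 2, under a mild further condition on the kernel, we deduce that (iii) the large-sample loss after retuning has order $V_p^{1/4}$.

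Section 2 defines the detector and its detection limit. Section 3 states the main theorems, and Section 4 evaluates them for specific kernels. Section 5 contains some remarks. All proofs are in the Appendix.

## 2 Jump Detection by Local Polynomials of Arbitrary Order

Fix $x\in(0,1)$, and suppose that
$$Y_i=f(i/n)+\sigma\varepsilon_i,\quad i=1,\dots,n,\qquad f=g+d\,I(\cdot>x),\tag{2.1}$$
where the $\varepsilon_i$ are independent standard normal variables. For $\beta>0$, put $r=\lceil\beta\rceil-1$ and
$$[\varphi]_\beta=\sup_{u\ne w}\frac{|\varphi^{(r)}(u)-\varphi^{(r)}(w)|}{|u-w|^{\beta-r}}.$$
The function $g$ ranges over the class $\mathcal G$ of continuous functions with $[g]_\beta\le\Lambda$ on $[0,x]$ and on $[x,1]$. The positive constants $\sigma$ and $\Lambda$ are fixed.

Let $K\ge0$ be a kernel that vanishes on $(-\infty,0]$. Fit a polynomial of degree $p\ge r$ by least squares with weights $K(\pm(i/n-x)/h)$, and call its value at $x$ $\widehat f^{\pm}_{p,h}(x)$. The criterion of Zhang *et al.* (2009) is
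$$M_p(x)=\widehat f^{+}_{p,h}(x)-\widehat f^{-}_{p,h}(x).$$

Given a level $\alpha_n$, the *detection limit* $d_n(p,h)$ is the infimum of the numbers $d_0>0$ for which some threshold $C_n$ satisfies, for all $g\in\mathcal G$,
$$\Pr(|M_p(x)|>C_n)\le\alpha_n\ \text{ if } d=0,\qquad \Pr(|M_p(x)|\le C_n)\le\alpha_n\ \text{ if }|d|\ge d_0.$$

Let $q_p$ be the polynomial of degree at most $p$ such that
$$\int_0^\infty Pq_pK=P(0)\quad\text{for all polynomials $P$ with }\deg P\le p.\tag{2.2}$$
The equivalent kernel is $L_p=q_pK$. The variance and bias constants are
$$V_p=\int_0^\infty L_p^2,\qquad B_{p,\beta}=\sup_{[\varphi]_\beta\le1}\Big|\int_0^\infty\varphi L_p-\varphi(0)\Big|.$$

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\beta$, and never on $p$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 Statistical Properties of $M_p(x)$ as the Order Grows

We use the following assumptions.

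**Assumption A:** *$K$ is bounded and measurable, and $\mu_k=\int u^kK(u)\,du<\infty$ for all $k\ge0$.*

**Assumption B:** *$K(0+)$ exists and is positive, and $\int_0^1|K(u)-K(0+)|\,u^{-1}du<\infty$.*

**Assumption C:** *$K$ is continuous almost everywhere, and $u^kK(u)$ is bounded for every $k\geq 0$.*

**Assumption D:** *$K$ vanishes outside $(0,1]$. On $(0,1]$ it is Lipschitz and at least $c(1-u)^\xi$, for some $\xi\ge0$.*

Assumption D implies the other three. It holds for the uniform, triangular and Epanechnikov kernels.

**Theorem 1.** *Under Assumptions A and B, for every $\beta>0$ and uniformly in $p\ge r$,*
$$V_p\asymp q_p(0),\qquad \int|L_p|\asymp V_p^{1/4},\qquad B_{p,\beta}\asymp V_p^{1/4-\beta/2}.$$

No regularity is required away from the origin. The kernel may be discontinuous, and its support may have gaps or be unbounded.

The number $\int\varphi L_p$ is the value at $0$ of the $p$-th partial sum of the expansion of $\varphi$ in the orthogonal polynomials of $K$. So Theorem 1 extends the order of growth in Gronwall's theorem to all these weights, with $q_p(0)^{1/2}$ in place of the degree. It also shows that the critical smoothness is always $1/2$.

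**Corollary 3.1.** *Under Assumptions A and B, suppose that $V_p\to\infty$. Then $B_{p,\beta}$ tends to $0$ if $\beta>1/2$, stays between two positive constants if $\beta=1/2$, and tends to $\infty$ if $\beta<1/2$.*

We turn to detection. Let $Z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution, and put
$$h_n^*=\Big(\frac{\sigma^2Z_{\alpha_n/2}^2}{\Lambda^2n}\Big)^{1/(2\beta+1)},\qquad \Delta_n=\Lambda\,(h_n^*)^\beta.$$
Bandwidths range over $\mathcal H_n=[n^{\epsilon-1},n^{-\epsilon}]$, for any fixed $\epsilon$ with $0<\epsilon<\min(1,2\beta)/(2\beta+1)$.

**Theorem 2.** *In model (2.1), let Assumptions A–C hold, with $\alpha_n\le1/8$ and $\log(1/\alpha_n)=O(\log n)$.*

*(i) For each $p\ge r$ and all sufficiently large $n$, uniformly in $h\in\mathcal H_n$,*
$$d_n(p,h)\asymp V_p^{1/4}\Delta_n\,(t^\beta+t^{-1/2}),\qquad\text{where } t=\frac{h}{V_p^{1/2}h_n^*}.\tag{3.1}$$
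*In particular,*
$$\inf_{h\in\mathcal H_n}d_n(p,h)\asymp V_p^{1/4}\Delta_n.\tag{3.2}$$

*(ii) Under Assumption D there is $\kappa>0$ such that, for all sufficiently large $n$, (3.1) and (3.2) hold simultaneously for $r\le p\le n^\kappa$.*

The lowest admissible order $p=r$ has a detection limit of order $\Delta_n$. We therefore call $V_p^{1/4}$ the *price* of order $p$. At the common bandwidth $h_n^*$, (3.1) gives a loss of order $V_p^{1/2}$. Retuning reduces this loss to its square root, and no bandwidth in $\mathcal H_n$ does better.

## 4 Bandwidth and Kernel Selection

To use Theorem 2 one needs the growth of $V_p$. It can be bounded in terms of the moments and the tail of $K$.

**Theorem 3.** *Under Assumptions A and B, for all $p\ge1$ and $T>0$,*
$$c\sum_{k=1}^p\mu_k^{-1/(2k)}\le V_p^{1/2}\le C\Big(1+\frac p{\sqrt T}+\int_0^T\frac{\log^+\{K(0+)/K(u)\}}{1+u^{3/2}}\,du\Big).$$

The two sides are truncations of Carleman's series and Krein's integral (Akhiezer 1965). Related estimates of Christoffel functions by logarithmic integrals are given by Gubkin (2026).

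If $K$ has bounded support, then $\mu_k^{1/k}\le C$, and a small fixed $T$ gives $V_p\asymp p^2$. If $K(u)=\exp(-u^a)$, then $\mu_k^{1/k}\asymp k^{1/a}$, and the two bounds agree in order when $T=p^{1/a}$. This gives Table 1. The order of $q_p(0)$ behind its second row is known from Levin and Lubinsky (2005), and its boundedness in the last row is classical.

Table 1: Orders of magnitude, uniformly in $p\ge2$, for kernels satisfying Assumptions A–C.

| Kernel | $V_p$ | Best $h/h_n^*$ | Price |
|---|---|---|---|
| bounded support | $p^2$ | $p$ | $p^{1/2}$ |
| $\exp(-u^a)$, $a>1/2$ | $p^{2-1/a}$ | $p^{1-1/(2a)}$ | $p^{1/2-1/(4a)}$ |
| $\exp(-u^{1/2})$ | $(\log p)^2$ | $\log p$ | $(\log p)^{1/2}$ |
| $\exp(-u^a)$, $0<a<1/2$ | $1$ | $1$ | $1$ |

Zhang *et al.* (2009) use the Epanechnikov kernel. For it, and for orders up to a small power of $n$, the best bandwidth grows linearly in $p$ and the detection limit still grows like $\sqrt p$.

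## 5 Concluding Remarks

Once $p\ge\beta-1$, the single number $V_p$ determines the worst-case bias, the best bandwidth and the detection limit, up to constant factors. We have not evaluated these factors, so the results do not rank small orders such as $1$, $2$ and $3$. They concern the worst case over a smoothness class, and a particular curve may favor a higher order. Sharp constants, kernels that vanish at the origin, and jumps in derivatives remain to be studied.

## APPENDIX

Replacing $K(u)$ by $aK(bu)$ replaces $L_p(u)$ by $bL_p(bu)$. This changes the quantities in Theorems 1 and 3 by bounded factors. In Appendices A and C we may therefore assume that $K(0+)=\int K=1$.

## A Proof of Theorem 1

We use three standard facts about the upper half-plane (Garnett 1981, Chapters I–III). Values at real points are boundary values, which exist almost everywhere.

**(F1)** If $G$ is analytic with bounded imaginary part, then $\operatorname{Re}G$ is the Poisson integral of its boundary values, and
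$$G(z)=\text{const}+\frac1\pi\int\Big(\frac1{u-z}-\frac u{1+u^2}\Big)\operatorname{Im}G(u)\,du.$$

**(F2)** A harmonic function $U\ge0$ dominates the Poisson integral of its boundary values. Hence $\int_0^yU\le2\pi y\,U(iy)$.

**(F3)** If $G$ is analytic and $\operatorname{Im}G>0$, then $\int_0^1|G|^{1/2}\le C|G(i)|^{1/2}$. This is Kolmogorov's inequality, obtained from (F2) with $U=\operatorname{Re}\sqrt{G/i}$.

Any single order can be absorbed in the constants, so let $p\ge1$. Write $q=q_p$, $L=L_p$, $\bar K=\sup K$, and
$$A=q(0)=\int q^2K,\qquad N=\sqrt A,\qquad \tau=\frac1{2\pi\bar KA}.$$
By (2.2), $A$ is the maximum of $P(0)^2/\int P^2K$ over $\deg P\le p$. So $A\ge1$, $A$ is nondecreasing in $p$, and $\tau\le1/(2\pi)$. Fix $\delta\in(0,1]$ such that $1/2\le K\le3/2$ on $(0,\delta]$.

### A.1 Three auxiliary functions

By (2.2), $q$ is the $p$-th orthogonal polynomial for the weight $uK(u)$. Hence $q(z)=A\prod_{j=1}^p(1-z/x_j)$, with distinct $x_j>0$. Let $\rho$ be the Gauss–Radau rule. This is the positive measure on $\{0,x_1,\dots,x_p\}$ that has the same moments as $K$ up to order $2p$. Its mass at $0$ is $\int(q/A)K=1/A$.

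For $z\notin[0,\infty)$, define
$$m(z)=\int_0^\infty\frac{uq(u)^2K(u)}{u-z}\,du,\qquad D(z)=\int\frac{d\rho(u)-K(u)\,du}{u-z}.$$
The quotient $\{zq(z)^2-uq(u)^2\}/(u-z)$ is a polynomial of degree $2p$ in $u$, and $uq(u)^2$ vanishes on the support of $\rho$. Therefore
$$m(z)=-zq(z)^2D(z).\tag{A.1}$$

For $\operatorname{Re}z\le0$ we have $|u-z|\ge u$ and $|q(z)|\ge A$. Thus
$$|m(z)|\le A,\qquad |D(z)|\le\frac1{A|z|}\qquad(\operatorname{Re}z\le0).\tag{A.2}$$
The atom of $\rho$ at $0$ gives $\operatorname{Im}D(i\tau)\ge1/(A\tau)-\pi\bar K=\pi\bar K$. With (A.1),
$$|D(i\tau)|>1,\qquad |m(i\tau)|\ge A/2.\tag{A.3}$$

In the upper half-plane, put
$$\chi(z)=1+\frac{2\bar K}{\delta^2}\,\frac z{z+i},\qquad H=2\pi i\chi+D.$$
There $|\chi(z)-1|\le C\min(1,|z|)$. On the real line $\operatorname{Re}\chi\ge1$ and $K\le\frac32\operatorname{Re}\chi$. Also, $\operatorname{Im}H$ is at least $\pi$ times the Poisson integral of $2\operatorname{Re}\chi-K$. Together with (A.2), this gives
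$$\operatorname{Im}H\ge\pi/2,\qquad |D|\le C|H|,\qquad |H(iy)|\le C(1+\tau/y).\tag{A.4}$$

### A.2 Amplitude and frequency of $q$

The first lemma measures the size of $q$ on every scale between $\tau$ and $1$. It uses the exponential representation of Aronszajn and Donoghue (1956), in the way familiar from reflectionless operators (Remling 2011). The arguments of $m$ and $H$ are not known separately, but their sum is nearly constant on each side of the origin.

**Lemma 1.** *For $\tau\le y\le1$, we have $|m(iy)|\asymp Ny^{-1/2}$.*

*Proof.* Both $m$ and $H$ have positive imaginary part. Let $\theta=\arg m+\arg H\in[0,2\pi]$.

For almost every $u\in(0,\delta)$ we have $\operatorname{Im}D(u)=-\pi K(u)<0$. So (A.1) gives $\arg m(u)=\pi-\arg\overline{D(u)}$. Moreover,
$$H(u)-\overline{D(u)}=2\pi i\{\chi(u)-K(u)\}.$$
The angle between nonzero complex numbers $a$ and $b$ is at most $\pi|a-b|/|a|$. Since $|H|\ge\pi/2$,
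$$|\theta(u)-\pi|\le C\{|K(u)-1|+u\}.$$
This bound is trivial for $u\ge\delta$.

On the negative axis, $m(-u)>0$, and $|H(-u)-2\pi i|\le C(u+\tau/u)$ by (A.2). Hence, for almost every $u>0$,
$$\theta(u)-\theta(-u)=\frac\pi2+e(u),\qquad |e(u)|\le C\min\{1,\ |K(u)-1|+u+\tau/u\}.$$

Apply (F1) to $\log m+\log H$, and take real parts at $i\tau$ and $iy$:
$$\log\frac{|(mH)(i\tau)|}{|(mH)(iy)|}=\frac1\pi\int_0^\infty w(u)\Big\{\frac\pi2+e(u)\Big\}du,\qquad w(u)=\frac u{u^2+\tau^2}-\frac u{u^2+y^2}.$$
Here $\int_0^\infty w=\log(y/\tau)$ and $0\le w(u)\le\min(u/\tau^2,\,1/u,\,1/u^3)$. Use these three bounds on $(0,\tau)$, $(\tau,1)$ and $(1,\infty)$, respectively. Assumption B then gives $\int w|e|\le C$.

Thus $|(mH)(iy)|\asymp|(mH)(i\tau)|\,(\tau/y)^{1/2}$. By (A.2)–(A.4), $|H(iy)|\asymp|H(i\tau)|\asymp1$ and $|m(i\tau)|\asymp A$. Finally, $A\tau^{1/2}\asymp N$. ∎

**Lemma 2.** *For $\tau\le y\le1$ and each fixed $k\ge0$,*
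$$\int_y^\infty q^2K\le CNy^{-1/2},\qquad \int_0^\infty(u+2)^k|L|\le C_kN^{1/2}.\tag{A.5}$$
*Moreover, $|L|\ge cN^{1/2}$ on $(0,\delta)$, outside a set of measure at most $\delta/4$.*

*Proof.* For $u\ge y$ we have $u(u+y)/(u^2+y^2)\ge1$. So $\int_y^\infty q^2K\le\operatorname{Re}m(iy)+\operatorname{Im}m(iy)$, and Lemma 1 gives the first bound.

By the Cauchy–Schwarz inequality,
$$\int_0^\tau|L|\le(A\bar K\tau)^{1/2}<\tfrac12,\tag{A.6}$$
and, using the first bound,
$$\int_y^{2y}|L|\le CN^{1/2}y^{1/4},\qquad \int_1^\infty(u+2)^k|L|\le C_kN^{1/2}.$$
Summing over $y=2^j\tau\le1$, $j\ge0$, gives the second bound.

By (A.1) and (A.4), $|q|^{-2}\le C|H|/|m|$ almost everywhere on $(0,1)$. Apply (F3) to $H$ and to $-1/m$, and use Lemma 1 at $y=1$:
$$\int_0^1|q|^{-1/2}\le C\Big(\int_0^1|H|^{1/2}\Big)^{1/2}\Big(\int_0^1|m|^{-1/2}\Big)^{1/2}\le CN^{-1/4}.$$
Chebyshev's inequality and the bound $K\ge1/2$ on $(0,\delta)$ give the last claim. ∎

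The next lemma shows that $N$ plays the role of the degree near the origin. Put $v=-\log|D|$, with positive and negative parts $v^\pm$, and let
$$J=\int_\delta^\infty v^+(u)\,u^{-3/2}du.$$

**Lemma 3.** *Each of $J$, $v(i)$ and $v(-1)$ lies between $cN-C$ and $CN$. Moreover, $q$ has at most $CN$ zeros in $(0,1]$, and $|q(z)|\ge ce^{cN}$ for $\operatorname{Re}z\le-1$.*

*Proof.* On $\mathbb C\setminus[0,\infty)$, each of $m(z)$, $-z$ and $1-z/x_j$ is nonzero with argument in $(-\pi,\pi)$. By (A.1), $\log D$ is analytic there, with bounded imaginary part. Apply (F1) to $\log D(\zeta^2)$, and use $v(\bar z)=v(z)$. This gives $v(z)=\int_0^\infty v(u)\omega_z(u)\,du$, where the Poisson kernel of the slit plane satisfies
$$\omega_{-s}(u)=\frac{\sqrt s}{\pi\sqrt u\,(u+s)},\qquad \omega_{is}\asymp\omega_{-s}\qquad(s>0).\tag{A.7}$$

By (A.4), $U=\log(2|H|/\pi)$ is nonnegative and harmonic in the upper half-plane, and $v^-\le C+U$. So (F2) gives
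$$\int_0^yv^-\le Cy\{1+\log^+(\tau/y)\}\qquad(y>0).$$
Splitting $(0,\infty)$ into the intervals $(2^js,2^{j+1}s)$, we obtain
$$\int_0^\infty v^-\omega_{-s}\le C\sum_{j\in\mathbb Z}2^{-|j|/2}(1+|j|)\le C\qquad(s\ge\tau).\tag{A.8}$$

On the positive axis $|D|\ge\pi K$. Hence
$$v^+\le\log^+(1/K)\ \text{ on }(0,\infty),\qquad v^+=0\ \text{ on }(0,\delta).\tag{A.9}$$
For $u\ge\delta$ and $s\le1$ we have $\omega_{-s}(u)\asymp\sqrt s\,u^{-3/2}$. Therefore
$$c\sqrt s\,J-C\le v(z)\le C\sqrt s\,J\qquad\text{for } z\in\{is,-s\},\ \tau\le s\le1.$$

By (A.3), $v(i\tau)<0$, so $J\le CN$. If $A\ge3$, take $s=3/A\in[\tau,1]$. Then $v(is)\ge\log3$ by (A.2), so $J\ge cN$. If $A<3$, the bound $J\ge cN-C$ is trivial. Taking $s=1$ completes the first assertion.

By (A.1), $|q(i)|^2=|m(i)|e^{v(i)}$. With Lemma 1 this gives $ce^{cN}\le|q(i)|\le Ce^{CN}$. On the other hand, $|q(i)|=A\prod_j(1+x_j^{-2})^{1/2}$, and each zero in $(0,1]$ contributes a factor of at least $\sqrt2$. This bounds the number of such zeros. For $\operatorname{Re}z\le-1$ we have $|1-z/x_j|\ge1+1/x_j$, so $|q(z)|\ge|q(i)|$. ∎

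### A.3 Completion of the proof

Let $\ell(\varphi)=\int\varphi L-\varphi(0)$. This functional vanishes on polynomials of degree at most $p$. After subtracting a Taylor polynomial, any $\varphi$ with $[\varphi]_\beta\le1$ satisfies
$$|\varphi^{(j)}(u)|\le u^{\beta-j},\qquad 0\le j\le r.\tag{A.10}$$

*Bounded $N$.* Suppose that $N\le N_0$, where $N_0$ is any fixed constant.

The Cauchy–Schwarz inequality and (A.10) bound $\int|L|$ and $B_{p,\beta}$ from above, and $V_p\le\bar KA$. For the lower bounds, note first that $\int|L|\ge\int L=1$. For a large fixed $T$ we have $\int_T^\infty|L|\le N_0(\int_T^\infty K)^{1/2}\le1/2$, so $V_p\ge1/(4T)$.

Finally, take a smooth $\psi_0$ that vanishes on $[1,\infty)$ and satisfies $|\psi_0|\le\psi_0(0)=1$. By (A.6), $|\ell(\psi_0(\cdot/\tau))|\ge1/2$. Hence $B_{p,\beta}\ge c\tau^\beta\ge c$.

This proves the theorem when $N\le N_0$. From now on $N$ exceeds a large constant. In particular, $\tau\le\delta$ and $p\ge2r+2$.

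*Variance and Lebesgue constant.* By (A.5),
$$\bar KA\ge V_p\ge\tfrac12\int_0^\delta q^2K\ge\tfrac12(A-CN)\ge A/4.$$
Lemma 2 gives $\int|L|\asymp N^{1/2}$. It remains to show that $B_{p,\beta}\asymp N^{1/2-\beta}$.

*Lower bound for the bias.* By Lemma 3, the zeros of $q$ cut $(0,\delta)$ into at most $C_1N$ intervals. Those shorter than $l_0=\delta/(4C_1N)$ have total length at most $\delta/4$.

Fix a smooth $\psi$ with compact support in $(0,1)$, such that $0\le\psi\le1$ and $\psi=1$ on $[1/8,7/8]$. On each of the intervals $(a,a+l)$ with $l\ge l_0$, put
$$\varphi(u)=l_0^\beta\,\psi\{(u-a)/l\}\operatorname{sign}q(u),$$
and put $\varphi=0$ elsewhere. Then $|\varphi^{(r)}|\le Cl_0^{\beta-r}$ and $|\varphi^{(r+1)}|\le Cl_0^{\beta-r-1}$, so $[\varphi]_\beta\le C$.

Also $\varphi(0)=0$, $\varphi L\ge0$, and $|\varphi|=l_0^\beta$ on a set of measure at least $\delta/2$. By Lemma 2, $|L|\ge cN^{1/2}$ on a part of this set of measure at least $\delta/4$. Hence $\ell(\varphi)\ge cN^{1/2-\beta}$.

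*Upper bound for the bias.* We first show that $\ell$ nearly annihilates the negative powers of $u+2$. The quotient $\{zq(z)-uq(u)\}/(u-z)$ is a polynomial of degree $p$ in $u$, so
$$\ell\Big(\frac1{\cdot-z}\Big)=\frac{m(z)}{zq(z)}.$$
By (A.2) and Lemma 3, the right side has modulus at most $Ce^{-c_1N}$ on the circle $|z+2|=1$. Cauchy's estimates for the Taylor coefficients at $z=-2$ give
$$|\ell\{(\cdot+2)^{-j}\}|\le Ce^{-c_1N}\qquad\text{for all } j\ge1.\tag{A.11}$$

Let $\varphi$ satisfy $[\varphi]_\beta\le1$ and (A.10). Put $k=2r+2$ and $F(t)=t^k\varphi(1/t-2)$ for $0<t\le1/2$, with $F(0)=0$. We claim that $[F]_\beta\le C$.

For $i\le r$, the derivative $F^{(i)}$ is a fixed linear combination of the terms $t^{k-i-j}\varphi^{(j)}(1/t-2)$, $j\le i$. By (A.10), each term is at most $t^{k-i-\beta}$ in modulus, and so tends to $0$ with $t$. For $i=r$, the terms with $j<r$ have derivatives bounded by $Ct^{r+1-\beta}\le C$. The remaining term is $t^2G(t)$, where $G(t)=\varphi^{(r)}(1/t-2)$. With $\gamma=\beta-r\in(0,1]$ and $s<t$,
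$$|t^2G(t)-s^2G(s)|\le2t(t-s)\,t^{-\gamma}+s^2\Big(\frac{t-s}{st}\Big)^\gamma\le3(t-s)^\gamma.$$
This proves the claim.

By Jackson's theorem, for every $\nu>r$ there is a polynomial $S(t)=\sum_{j\le\nu}s_jt^j$ with $|F-S|\le C\nu^{-\beta}$ on $[0,1/2]$. Since $|S|\le C$ on this interval, Bernstein's bound on the growth of polynomials off an interval gives $\sum|s_j|\le Ce^{c_2\nu}$, with $c_2$ absolute. Both results are in DeVore and Lorentz (1993).

Put $R(u)=\sum_js_j(u+2)^{k-j}$. Then $|\varphi-R|\le C\nu^{-\beta}(u+2)^k$ on $[0,\infty)$. The terms of $R$ with $j\le k$ are annihilated by $\ell$, because $k\le p$. By (A.5) and (A.11),
$$|\ell(\varphi)|\le|\ell(\varphi-R)|+|\ell(R)|\le C\nu^{-\beta}N^{1/2}+Ce^{c_2\nu-c_1N}.$$
The choice $\nu=\lfloor c_1N/(2c_2)\rfloor$ gives $B_{p,\beta}\le CN^{1/2-\beta}$. ∎

## B Proof of Theorem 2

*Reduction to bias and variance.* The statistic $M_p(x)$ is normal, with mean $d+b(g)$ and a variance $s_n^2$ that does not depend on $f$. Since $\mathcal G$ is convex and symmetric, the biases $b(g)$ fill an interval with endpoints $\pm b_n$.

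Write $\alpha=\alpha_n$. The threshold $b_n+Z_{\alpha/2}s_n$ shows that $d_n(p,h)\le2b_n+2Z_{\alpha/2}s_n$.

Conversely, the level condition forces $C_n\ge b_n+Z_\alpha s_n$. The power condition forces $d_0\ge b_n$, since otherwise some alternative has mean zero. At the mean $d_0-b_n\ge0$, the probability of falling below $-C_n$ is at most $\alpha$. The probability of falling below $C_n$ is then at most $2\alpha$, so $d_0-b_n\ge C_n+Z_{2\alpha}s_n$. Since $Z_{2\alpha}\asymp Z_{\alpha/2}$ for $\alpha\le1/8$,
$$d_n(p,h)\asymp b_n+Z_{\alpha/2}s_n.\tag{B.1}$$

*Part (i).* Put $\eta=1/(nh)$ and $u_i=(i/n-x)/h$. Then
$$\widehat f^+_{p,h}(x)=\eta\sum_i\tilde q(u_i)K(u_i)Y_i,$$
where $\tilde q$ is defined as in (2.2), but for the inner product $\langle P,Q\rangle_n=\eta\sum_iP(u_i)Q(u_i)K(u_i)$.

Uniformly in $h\in\mathcal H_n$, we have $\eta\to0$ and $h\to0$. By Assumption C, the Riemann sums of $\varphi K$ and $\varphi K^2$ converge to the corresponding integrals, for every continuous $\varphi$ of polynomial growth. In particular, the coefficients of $\tilde q$ converge to those of $q_p$.

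The bias of $\widehat f^+_{p,h}(x)$ equals
$$\Lambda h^\beta\Big\{\eta\sum_i\tilde q(u_i)K(u_i)\varphi(u_i)-\varphi(0)\Big\},\qquad \varphi(u)=\frac{g(x+hu)}{\Lambda h^\beta}.$$
Extend $\varphi$ to $[0,\infty)$ by keeping $\varphi^{(r)}$ constant, and normalize it as in (A.10). The normalized functions are locally equicontinuous and bounded by $u^\beta$. So the expression in braces converges to $\int\varphi L_p$, uniformly over them.

The left fit is treated in the same way. The two fits use disjoint data, and the normalized functions on the two sides can be chosen independently. Hence
$$b_n=2\Lambda h^\beta\{B_{p,\beta}+o(1)\},\qquad s_n^2=\frac{2\sigma^2}{nh}\{V_p+o(1)\}.\tag{B.2}$$

Substitute $h=tV_p^{1/2}h_n^*$ and apply Theorem 1. For large $n$,
$$b_n\asymp V_p^{1/4}\Delta_nt^\beta,\qquad Z_{\alpha/2}s_n\asymp V_p^{1/4}\Delta_nt^{-1/2}.$$
With (B.1), this is (3.1). The bandwidth with $t=1$ lies in $\mathcal H_n$ for large $n$, which gives (3.2).

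*Part (ii).* We quantify the errors in (B.2) for $p\ge1$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(K)$, and let $P$ and $Q$ have degree at most $p$.

Markov's inequality on $[0,1]$ states that $\|P'\|_\infty\le2p^2\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4p^2)$, and Assumption D gives $\|P\|_\infty\le Cp^{\xi+1}\|P\|$. In particular, $\|q_p\|\le Cp^{\xi+1}$.

The Riemann sum error for the Lipschitz function $PQK$ is therefore
$$|\langle P,Q\rangle_n-\langle P,Q\rangle|\le\vartheta\,\|P\|\,\|Q\|,\qquad \vartheta=C\eta p^{2\xi+4}.$$
Take $P=\tilde q-q_p$ in the identity $\langle\tilde q-q_p,P\rangle_n=\langle q_p,P\rangle-\langle q_p,P\rangle_n$. If $\vartheta\le1/2$, this gives $\|\tilde q-q_p\|\le2\vartheta\|q_p\|$.

On $[0,1]$, the normalized functions $\varphi$ are uniformly bounded and uniformly Hölder of exponent $\min(\beta,1)$. It follows that both $o(1)$ terms in (B.2) are at most $Cp^{C}\eta^{\min(\beta,1)}$. By Theorem 1, $V_p\ge c$ and $B_{p,\beta}\ge cp^{-C}$. Since $\eta\le n^{-\epsilon}$, the relative errors tend to zero uniformly in $p\le n^\kappa$ when $\kappa$ is small. For small $\kappa$, the bandwidths $V_p^{1/2}h_n^*$ also lie in $\mathcal H_n$. ∎

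## C Proof of Theorem 3

We keep the notation of Appendix A. By Theorem 1, it suffices to bound $N$.

*Upper bound.* Comparison with the Legendre weight on $(0,\delta)$ gives $A\le2(p+1)^2/\delta$. This settles the case $T<1$.

For $T\ge1$, put $s=T/3\ge\tau$. We have $q(-4s)\le4^pq(-s)$ and $m(-4s)\ge m(-s)/4$. By (A.1) and (A.7),
$$(2p+2)\log4\ge v(-4s)-v(-s)=\int_0^\infty v(u)\,\frac{u-2s}{u+4s}\,\omega_{-s}(u)\,du.$$
The fraction has modulus at most $1$, and it is at least $1/7$ for $u\ge T$. Also $\omega_{-s}(u)\le\sqrt s\,u^{-3/2}$, and the two sides are comparable for $u\ge T$. By (A.8) and (A.9),
$$\int_T^\infty v^+u^{-3/2}du\le\frac{Cp}{\sqrt T}+C\int_\delta^Tv^+u^{-3/2}du.$$
The bound now follows from $v^+\le\log^+(1/K)$ and from $N\le C(1+J)$ in Lemma 3.

*Lower bound.* Let $P_k$ be the orthonormal polynomials of the symmetric probability measure $d\mu=|y|K(y^2)\,dy$ on $\mathbb R$. They satisfy $yP_k=a_{k+1}P_{k+1}+a_kP_{k-1}$, with $a_k>0$ for $k\ge1$. Monic orthogonal polynomials have minimal norm, so $(a_1\cdots a_k)^2\le\mu_k$. Carleman's inequality then gives
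$$\sum_{k=1}^p\mu_k^{-1/(2k)}\le e\sum_{k=1}^pa_k^{-1}.\tag{C.1}$$

The $a_k$ are bounded below, as in Dombrowski (1978). To see this, let $G_k$ be the Stieltjes transform of the $k$-point Gauss rule for $\mu$. Then $|G_k(i)|\le1$ and $|G_{k+1}-G_k|=|a_{k+1}P_kP_{k+1}|^{-1}$ (Akhiezer 1965, Chapter 1). By (F3),
$$\int_0^1|a_{k+1}P_kP_{k+1}|^{-1/2}dy\le C.$$
On $E=[\sqrt\delta/2,\sqrt\delta]$ the density of $\mu$ is bounded below, so $\int_E|P_kP_{k+1}|\,dy\le C$. Jensen's inequality on $E$ now gives $a_{k+1}\ge c$.

Write $P_k(i)=i^kt_k$ and $W_k=\sum_{j\le k}t_j^2$. The recurrence shows that $t_k>0$ and $W_k=a_{k+1}t_kt_{k+1}$. Hence
$$W_{k+1}-W_{k-1}\ge2t_kt_{k+1}\ge2W_{k-1}/a_{k+1}.$$
It follows that $W_p^2\ge\prod_{k=2}^p(1+2/a_k)$. Since $a_k\ge c$,
$$\sum_{k=1}^pa_k^{-1}\le C(1+\log W_p).\tag{C.2}$$

Finally, let $P$ be a real polynomial of degree at most $p$ that is even or odd, and write $P(y)^2=Q(y^2)$. Exactness of the Radau rule gives
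$$Q(-1)D(-1)=\int\frac{Q(u)}{u+1}\,d\rho(u)-\int\frac{Q(u)}{u+1}K(u)\,du.$$
Both integrals lie between $0$ and $\int QK=\int P^2d\mu$. Thus $|P(i)|^2|D(-1)|\le\int P^2d\mu$.

Take $P=\sum(-1)^{\lfloor j/2\rfloor}t_jP_j$, summed first over the even $j\le p$ and then over the odd $j\le p$. In each case we obtain $|D(-1)|\sum t_j^2\le1$. So $|D(-1)|W_p\le2$, and Lemma 3 gives $\log W_p\le CN$. Together with (C.1) and (C.2), this proves the lower bound. ∎
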